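# A Cancellation Approach to the Doubly-Regressing Bound for Subgroup Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

When individuals have several sensitive attributes, a fair predictor must treat many overlapping groups alike. Kim et al. (2025) measure the worst distributional disparity over such groups by the supremum Integral Probability Metric (supIPM). Their main theorem identifies each IPM with the supremum of a modified $R^2$ in absolute value, and so bounds supIPM by a surrogate with one discriminator. In this note, we prove that theorem in two displayed lines, with no auxiliary lemma. The modified $R^2$ is a ratio of two sums with the same weights. Each sum is the same multiple of a difference of group means, and this multiple cancels without being computed. The proof applies to every predictor, every discriminator class and all positive group sizes.

## 1 Introduction

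A predictor can be fair for each sensitive attribute separately and still be unfair on their intersections (Kearns et al., 2018). To detect this, one can compare the distribution of predictions inside and outside each of many groups. If the comparison uses an Integral Probability Metric (IPM), each group requires its own search over discriminators.

Kim et al. (2025) replace these searches with a single objective, the *Doubly Regressing* (DR) gap. Their main theoretical claim is that this gap dominates supIPM. It consists of an exact formula for the IPM in terms of a modified coefficient of determination $\tilde R^2$ (their Theorem 4.1) and the resulting upper bound (their inequality (3)). They obtain the formula from a lemma that evaluates a variance and a covariance in terms of the group sizes.

We show that neither quantity has to be evaluated. This note makes two contributions.

1. We give a short, self-contained proof that $\tilde R^2$ equals the signed difference of group means for each individual discriminator. The IPM formula follows by taking a supremum.
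2. We deduce the upper bound on supIPM, including its form after the $z$-transformation used in training.

Kim et al. also give a Rademacher bound on the estimation error of supIPM (their Theorem 3.1). That result is independent of the surrogate bound and is not treated here.

## 2 Related Works

IPMs were studied systematically by Müller (1997). Sriperumbudur et al. (2009, equations (11)–(12)) write the empirical IPM using weights that are constant on each sample, and they relate IPMs to binary classification. In fair learning, Zafar et al. (2017) constrain the covariance between a sensitive attribute and a score.

The closest work is Kim et al. (2025), which contains the only proof of the theorem that we know of in print. Their Lemma A.2 expresses the group sizes through the mean label and splits the overall mean of the discriminator by group. It then evaluates the variance in four equalities and the covariance in eight. The remaining step, from this covariance to $\tilde R^2$, is left to the reader.

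A shorter proof can be assembled from the textbook fact that the least-squares slope on a 0/1 regressor is a difference of group means, once $\tilde R^2$ is recognized as such a slope. That fact is essentially their lemma, so it needs a proof too. One usual proof evaluates both moments in terms of the group proportion. The other derives the slope from the normal equations and then solves the same least-squares problem a second time, group by group.

Cancelling a common factor in a ratio of covariances is also classical. It is how the instrumental-variable estimator with a binary instrument reduces to the ratio of Wald (1940); see Angrist and Pischke (2009, Section 4.1.2). We borrow this idea, with the group label serving as its own instrument.

**Our approach.** We apply the cancellation directly to $\tilde R^2$. The common factor exists because centered labels sum to zero, and its value is never needed. This removes the moment evaluations of the first textbook route and the optimization of the second. None of the results cited above is used in the proof.

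## 3 Subgroup-subset fairness

### 3.1 Problem setting

We use the notation of Kim et al. (2025). Fix observations $(x_i,s_i)\in\mathcal X\times\{0,1\}^q$ for $i=1,\dots,n$, and a predictor $f:\mathcal X\times\{0,1\}^q\to\mathbb R^c$. Write $f_i=f(x_i,s_i)$. Let $\mathcal G$ be any nonempty class of functions $g:\mathbb R^c\to\mathbb R$. It need not be bounded, symmetric or linear.

A *subgroup-subset* is a set $W\subseteq\{0,1\}^q$. It divides the sample into the two groups $\{i:s_i\in W\}$ and $\{i:s_i\notin W\}$, of sizes $n_W$ and $n-n_W$. Both groups are taken to be nonempty, since otherwise neither side of the theorem is defined. Let $\mathbb P^n_{f,W}$ and $\mathbb P^n_{f,W^c}$ be the empirical distributions of the $f_i$ on the two groups.

### 3.2 Supremum IPM as a difference of means

For $h\in\mathbb R^n$, define
$$
D_W(h)=\frac1{n_W}\sum_{i:\,s_i\in W}h_i-\frac1{n-n_W}\sum_{i:\,s_i\notin W}h_i .
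$$
Adding the same constant to every $h_i$ leaves $D_W(h)$ unchanged.

For $g\in\mathcal G$, write $g_i=g(f_i)$ and $\mathbf g=(g_1,\dots,g_n)$. By definition,
$$
\mathrm{IPM}_{\mathcal G}(\mathbb P^n_{f,W},\mathbb P^n_{f,W^c})=\sup_{g\in\mathcal G}|D_W(\mathbf g)| .
$$
For a collection $\mathcal W=\{W_1,\dots,W_M\}$, the empirical supIPM is
$$
\Delta_{n,\mathcal W,\mathcal G}(f)=\max_{W\in\mathcal W}\mathrm{IPM}_{\mathcal G}(\mathbb P^n_{f,W},\mathbb P^n_{f,W^c}).
$$

## 4 Doubly Regressing Bound

### 4.1 An exact formula for IPM

Fix $W$. Set $y_i=1$ if $s_i\in W$ and $y_i=-1$ otherwise. Let $\mathbf y=(y_1,\dots,y_n)$ and let $\bar y$ be its mean. Written over a common denominator, the modified $R^2$ of Kim et al. is
$$
\tilde R^2(f,W,g)=\frac{\sum_i(y_i-\bar y)^2+\sum_i(g_i-\bar y)^2-\sum_i(y_i-g_i)^2}{\sum_i(y_i-\bar y)^2}. \tag{1}
$$
The three squares in the numerator combine into one product. The numerator and denominator then carry the same weights $y_i-\bar y$, and these weights detect only differences of group means. This gives the following theorem, which is proved in Appendix A.1.

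**Theorem 4.1** (Kim et al., 2025). *For all $f$, $W$ and $\mathcal G$ as in Section 3.1, and every $g\in\mathcal G$, we have $\tilde R^2(f,W,g)=D_W(\mathbf g)$. In particular,*
$$
\mathrm{IPM}_{\mathcal G}(\mathbb P^n_{f,W},\mathbb P^n_{f,W^c})=\sup_{g\in\mathcal G}\big|\tilde R^2(f,W,g)\big| .
$$

The original statement omits the superscript $n$, but its proof and its application both concern empirical distributions. Appendix A.2 explains this point and covers the population version.

### 4.2 An upper bound for supIPM

Let $c_i\in\{-1,1\}^M$ have $m$th entry $1$ exactly when $s_i\in W_m$. For $\mathbf v$ in the unit sphere $\mathcal S^M\subset\mathbb R^M$, let $\mu_{\mathbf v}$ be the mean of the numbers $\mathbf v^\top c_i$. The statistic $\mathrm{DR}^2$ is obtained from (1) by using these numbers as labels:
$$
\mathrm{DR}^2(f,\mathbf v,g)=\frac{\sum_i(\mathbf v^\top c_i-\mu_{\mathbf v})^2+\sum_i(g_i-\mu_{\mathbf v})^2-\sum_i(\mathbf v^\top c_i-g_i)^2}{\sum_i(\mathbf v^\top c_i-\mu_{\mathbf v})^2}. \tag{2}
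$$
The DR gap is
$$
\mathrm{DR}_{n,\mathcal W,\mathcal G}(f)=\sup_{g\in\mathcal G,\ \mathbf v\in\mathcal S^M}z\big(|\mathrm{DR}^2(f,\mathbf v,g)|\big),
\qquad z(u)=\log\frac{1+u/2}{1-u/2}.
$$
So that these expressions are always defined, we omit from the suprema any $\mathbf v$ for which the denominator of (2) vanishes, and we set $z(u)=+\infty$ for $u\ge2$.

**Corollary 4.2** (Kim et al., 2025). *For all $f$, $\mathcal W$ and $\mathcal G$,*
$$
\Delta_{n,\mathcal W,\mathcal G}(f)\ \le\ \sup_{g\in\mathcal G,\ \mathbf v\in\mathcal S^M}\big|\mathrm{DR}^2(f,\mathbf v,g)\big|\ \le\ \mathrm{DR}_{n,\mathcal W,\mathcal G}(f).
$$

The proof is also in Appendix A.1.

## 5 Concluding Remarks

The doubly-regressing formula rests on two facts: $a^2+b^2-(a-b)^2=2ab$, and centered binary labels put equal and opposite total weight on the two groups. The group sizes enter the ratio through a common factor, which explains why the formula is exact however unbalanced the groups are.

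The passage from single groups to the whole sphere can be lossy, as Appendix A.3 shows. It would be useful to know whether other normalizations of $\mathbf v$ improve the training algorithm.

## References

J. D. Angrist and J.-S. Pischke. *Mostly Harmless Econometrics*. Princeton University Press, 2009.

M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In *ICML*, 2018.

K. Kim, K. Lee, J. Lee, D. Yang, and Y. Kim. Doubly-regressing approach for subgroup fairness. arXiv:2510.21091, 2025. Published at *ICLR*, 2026.

A. Müller. Integral probability metrics and their generating classes of functions. *Advances in Applied Probability*, 29(2):429–443, 1997.

B. K. Sriperumbudur, K. Fukumizu, A. Gretton, B. Schölkopf, and G. R. G. Lanckriet. On integral probability metrics, $\phi$-divergences and binary classification. arXiv:0901.2698, 2009.

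A. Wald. The fitting of straight lines if both variables are subject to error. *Annals of Mathematical Statistics*, 11(3):284–300, 1940.

M. B. Zafar, I. Valera, M. Gomez Rodriguez, and K. P. Gummadi. Fairness constraints: Mechanisms for fair classification. In *AISTATS*, 2017. arXiv:1507.05259.

# Appendix

## A Theoretical Studies

### A.1 Proofs

**Proof of Theorem 4.1.** The weights $y_i-\bar y$ sum to zero and are positive when $s_i\in W$. Hence they total some $t>0$ on that group and $-t$ on the other. They are constant on each group, so
$$
\sum_i(y_i-\bar y)\,h_i=t\,D_W(h)\qquad\text{for every }h\in\mathbb R^n. \tag{3}
$$
Apply $a^2+b^2-(a-b)^2=2ab$ in (1), with $a=y_i-\bar y$ and $b=g_i-\bar y$. Then use (3) in the numerator and the denominator:
$$
\tilde R^2(f,W,g)
=\frac{2\sum_i(y_i-\bar y)(g_i-\bar y)}{\sum_i(y_i-\bar y)(y_i-\bar y)}
=\frac{2t\,D_W(\mathbf g)}{t\,D_W(\mathbf y)}
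=D_W(\mathbf g). \tag{4}
$$
Here we used that $D_W$ ignores the shift by $\bar y$, and that $D_W(\mathbf y)=1-(-1)=2$. Take absolute values and the supremum over $g$. ∎

**Proof of Corollary 4.2.** At the coordinate vector $\mathbf v=\mathbf e_m$, formula (2) is formula (1) for $W_m$. Theorem 4.1 therefore gives the first inequality. The second follows from $z(u)=\int_0^u(1-r^2/4)^{-1}\,dr\ge u$ for $0\le u<2$, and $z(u)=+\infty$ for $u\ge 2$. ∎

The remaining subsections are commentary and are not needed for these proofs.

### A.2 Remarks on the original statement

**Empirical and population versions.** Both sides of Theorem 4.1 must refer to the same distribution. For example, let $X$ be uniform on $[0,1]$ and independent of $S$, let $f(x,s)=x$, and let $\mathcal G$ contain only the identity. The population IPM is zero. For an i.i.d. sample meeting both groups, $\tilde R^2$ is a difference of sample means and is almost surely nonzero.

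The theorem does hold with population quantities on both sides. Suppose that $0<\mathbb P(S\in W)<1$ and that each $g(f(X,S))$ is square integrable, so that (1) makes sense with expectations in place of sums. Put $y=2\mathbb I(S\in W)-1$. Since $y-\mathbb Ey$ has mean zero and is constant on each group, there is a $t>0$ such that
$$
\mathbb E[(y-\mathbb Ey)h]=t\,\big(\mathbb E[h\mid S\in W]-\mathbb E[h\mid S\notin W]\big)
$$
for every integrable $h$. This is the analogue of (3), and (4) follows as before.

**A factor of two.** By (3),
$$
\frac{\sum_i(y_i-\bar y)g_i}{\sum_i(y_i-\bar y)^2}=\frac12 D_W(\mathbf g).
$$
The statement of Lemma A.2 in Kim et al. (2025) omits the factor $1/2$, although its derivation contains it. The same factor is omitted when they identify this ratio with $\tilde R^2$. The two omissions cancel, so their theorem is unaffected.

### A.3 An example of slack in Corollary 4.2

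Suppose that $W_1=W$ and $W_2=W^c$. Take $\mathbf v=(\cos\theta,\sin\theta,0,\dots,0)$ with $\alpha=\cos\theta-\sin\theta\ne0$. Then $\mathbf v^\top c_i=\alpha y_i$, and the calculation in (4) gives
$$
\mathrm{DR}^2(f,\mathbf v,g)=\frac{2\alpha t\,D_W(\mathbf g)}{\alpha^2t\,D_W(\mathbf y)}=\frac{D_W(\mathbf g)}{\alpha}.
$$
Letting $\theta\to\pi/4$ shows that the supremum over the sphere is infinite whenever the IPM for $W$ is positive. By contrast, Theorem 4.1 shows that the supremum over the coordinate vectors always equals supIPM.
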